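\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\mR}{\mathbb R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Maximal power of quantum Brownian engines\\ under a time-varying temperature profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classical overdamped particle in a heat bath of periodically varying temperature $T(t)$ can deliver unlimited power unless the controlling potential is restricted. We show that quantum mechanics makes such restrictions unnecessary, and we compute the resulting maximum. The particle obeys the quantum Langevin equation for an Ohmic bath with memory time $\eps$, and a smooth positive profile $T$ is imposed by a time change of the thermal noise. For every mass, friction and period, the long-run power per degree of freedom is at most
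\[
\frac{\pi k_B^2}{12\hbar}\Var(T)+\frac{\hbar}{48\pi}\,\overline{(\dot T/T)^2}.
\]
The supremum over potentials tends to this value as $\eps\to0$; the potentials may be arbitrarily strong and fast, and need not be periodic. The same value is approached in steady periodic operation by working media made of finitely many harmonic oscillators. All nearly optimal protocols draw nearly the same heat current, on average over many cycles, and this determines the efficiency at maximal power. In the limit of slow two-temperature cycles with phases of equal length, it is the Schmiedl--Seifert efficiency.
\end{abstract}

\section{Introduction}\label{sec:intro}

Carnot's limit on efficiency involves the temperatures of the heat baths and nothing else. Limits on power usually involve the engine as well, through a conductance, a relaxation rate or the strength of an actuator. Stochastic thermodynamics \cite{sekimoto} makes it possible to ask whether this dependence is necessary, since it turns the search for the most powerful Brownian engine into a control problem for the potential that confines the particle \cite{schmiedl,fu21}.

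Fu, Movilla Miangolarra, Taghvaei, Chen and Georgiou \cite{source} posed this problem for an overdamped particle in a single bath with an arbitrary periodic temperature $T(t)$. They found that its value is infinite whenever $T$ is not constant, because the ensemble can be compressed to arbitrarily low entropy at bounded cost. To exclude this, they bounded either the force or the Fisher information of the state. If the latter is at most $I_{\max}$ and $\gamma$ is the friction coefficient, their result reads
\begin{equation}\label{eq:classical}
\cP\le \frac{k_B^2I_{\max}}{4\gamma}\Var(T),
\end{equation}
and it is tight for fast driving. The model does not determine $I_{\max}$, so it leaves open what ultimately limits the power. The same paper also asks how the efficiency of its optimal protocol is related to the half-Carnot law \cite{vdb}. Inertia gives a finite power in the low-friction regime \cite{movilla}, but one that grows without bound as the mass decreases.

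We solve the unconstrained problem for the quantum version of the model, with an Ohmic bath and a smooth positive profile. Writing an overbar for the average over a period, let
\begin{equation}\label{eq:Pi}
\Pi:=\frac{\pi k_B^2}{12\hbar}\Var(T)+\frac{\hbar}{48\pi}\,\overline{(\dot T/T)^2},\qquad \Var(T):=\overline{(T-\bar T)^2}.
\end{equation}
Theorem~\ref{thm:main} states that a particle in $\mR^n$ delivers a long-run power of at most $n\Pi$, and that the supremum over potentials tends to $n\Pi$ as the memory time of the bath tends to zero. The supremum is taken first, and includes nonperiodic potentials. We make no weak-coupling, Markov, slow-driving or linear-response approximation. The mass and the friction drop out, and the first term of $\Pi$ is \eqref{eq:classical} with
\[
I_{\max}=\frac{\pi\gamma}{3\hbar}.
\]
Theorem~\ref{thm:heat} identifies the heat current of every nearly optimal protocol, and with it the efficiency at maximal power.

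The closest earlier results concern quantum channels. Pendry \cite{pendry} bounded the entropy flow in one channel by its energy flow, and Whitney \cite{whitney} obtained sharp power limits for stationary thermoelectrics described by scattering theory. The first term of $\Pi$ is what Pendry's fluxes suggest when they are inserted into the energy--entropy balance of Landsberg and Tonge \cite{landsberg}. Our description of the temperature profile, and the energy flux it carries, are those of Gaw\k{e}dzki, Langmann and Moosavi \cite{glm}; see \cite{portugal22,portugal26} for related temperature pulses in open systems. The functional \eqref{eq:Pi} is a Schwarzian action, which Hollands \cite{hollands} identified as a relative entropy. Our upper bound combines these facts with passivity \cite{pusz} and the change of variables behind quantum energy inequalities \cite{flanagan,fewster}. Existing work on strongly coupled cyclic engines gives coupling-dependent bounds \cite{perarnau}, linear-response results \cite{liu}, or solutions of particular harmonic cycles \cite{shim}. Our main contribution is to show that the bound set by the bath is the exact value of the control problem, at every period, even though the only control is the potential of one particle.

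Section~\ref{sec:background} sets up the model. Section~\ref{sec:cyclic} proves an inequality for work and heat and constructs a harmonic engine whose power approaches $\Pi$. Section~\ref{sec:max} contains the two main theorems, and Section~\ref{sec:conclusions} discusses what remains open. Two technical lemmas are proved in the Appendix.

\section{Background on Quantum Stochastic Energetics}\label{sec:background}

Throughout, $T$ is smooth, positive and periodic with period $t_f$, and we use units with $\hbar=k_B=1$. The classical model of \cite{source} is
\begin{equation}\label{eq:overdamped}
\gamma\, dX_t=-\nabla_xU(t,X_t)\,dt+\sqrt{2\gamma T(t)}\,dB_t .
\end{equation}
Its noise $\sqrt{T(t)}\,dB_t$ has the law of $\sqrt{\bar T}\,dB_{\tau(t)}$, where
\[
\tau(t):=\frac1{\bar T}\int_0^tT(s)\,ds .
\]
Thus the profile amounts to running equilibrium noise on the clock $\tau$. We adopt the same prescription for quantum noise.

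By a \emph{clock} we mean a smooth increasing diffeomorphism $\phi$ of $\mR$. Ohmic noise on the clock $\phi$ is the field $J(f)=\int f(t)J(t)\,dt$ defined, for real test functions $f$, by
\begin{equation}\label{eq:field}
J(f)=a(h_f)+a^*(h_f),\qquad
h_f(\omega)=\Big(\frac{\omega/2\pi}{1-e^{-\omega/\bar T}}\Big)^{1/2}\int f(\phi^{-1}(u))\,e^{i\omega u}\,du .
\end{equation}
Here $a,a^*$ act on the bosonic Fock space over $L^2(\mR)$, and expectations $\langle\cdot\rangle_\phi$ are taken in its vacuum $\Omega$. The commutator $[J(f),J(g)]=i\int f\dot g\,dt$ is the same for all clocks, so different clocks describe different states of one bath. For $\phi=\mathrm{id}$ this is the usual quantum noise at temperature $\bar T$ \cite{caldeira,ford}. For $\phi=\tau$ it is the local Gibbs state with profile $T$ \cite{glm}, and at frequencies $\omega\ll\bar T$ its covariance reduces to the classical $\int Tfg\,dt$.

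The kernels $\langle J(t)J(s)\rangle_\phi$ and $\langle J(t)J(s)\rangle_{\rm id}$ differ by the smooth symmetric function
\begin{equation}\label{eq:Delta}
\Delta_\phi(t,s)=-\frac1{2\pi}\,\partial_t\partial_s\log\frac{\sinh \pi\bar T(\phi(t)-\phi(s))}{\sinh\pi\bar T(t-s)} .
\end{equation}
The energy flux of the field is $\frac12J^2$. By Taylor expansion, its excess over equilibrium is
\begin{equation}\label{eq:flux}
e_\phi(t):=\tfrac12\Delta_\phi(t,t)=\frac{\pi\bar T^2}{12}(\dot\phi^2-1)-\frac1{24\pi}\{\phi,t\},\qquad
\{\phi,t\}:=\frac{d}{dt}\frac{\ddot\phi}{\dot\phi}-\frac12\Big(\frac{\ddot\phi}{\dot\phi}\Big)^2 .
\end{equation}
The chain rule for the Schwarzian derivative $\{\phi,t\}$, and averaging over a period, give
\begin{equation}\label{eq:cocycle}
e_{\phi\circ\theta}=\dot\theta^{\,2}\,(e_\phi\circ\theta)+e_\theta,\qquad \overline{e_\tau}=\Pi .
\end{equation}

Fix a smooth even probability density $\kappa$ supported in $[-1,1]$ and a memory time $\eps>0$. Put
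\[
\kappa_\eps(t)=\eps^{-1}\kappa(t/\eps),\qquad \xi(t)=\sqrt{2\gamma}\,J(\kappa_\eps(\cdot-t)),\qquad \Gamma=2\gamma\,\kappa_\eps*\kappa_\eps ,
\]
so that $[\xi(t),\xi(s)]=i\dot\Gamma(t-s)$ and $\int_0^\infty\Gamma=\gamma$. Each coordinate of a particle of mass $m$ in $\mR^n$ is coupled to an independent copy of this noise, on the clock $\tau$. In the interaction picture of the bath, the Caldeira--Leggett Hamiltonian is
\begin{equation}\label{eq:H}
H(t)=\frac{|p|^2}{2m}+U(t,x)+\frac12\Gamma(0)|x|^2-x\cdot\xi(t).
\end{equation}
In the Heisenberg picture the bath force becomes $\xi(t)-\int_0^t\dot\Gamma(t-s)X_s\,ds$. Hence the position obeys the quantum Langevin equation
\begin{equation}\label{eq:QLE}
m\ddot X_t+\frac{d}{dt}\int_0^t\Gamma(t-s)X_s\,ds=-\nabla_xU(t,X_t)+\xi(t),
\end{equation}
which formally reduces to \eqref{eq:overdamped} as $\hbar$, $\eps$ and $m$ tend to zero.

Fix a reference trap $U_0(x)=\frac12q_0|x|^2$ with $q_0>0$ and ground state $\varphi_0$. A \emph{protocol of duration $\ell$} is a potential
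\[
U(t,x)=\tfrac12x^\top q(t)x+V(t,x)
\]
that equals $U_0$ for $t\notin[0,\ell]$. We require that $[0,\ell]$ split into finitely many intervals on each of which $q$ and $V$ are smooth up to the endpoints, with $V$, $\partial_tV$ and all their $x$-derivatives bounded. These bounds may depend on the protocol, so they do not constrain the control. The initial state is $\varphi_0\otimes\Omega$, and $\langle\cdot\rangle_t$ denotes expectation in the state at time $t$. The evolution is well defined by Lemma~\ref{lem:tame}.

The work output is $\cW=-\int\langle\partial_tU\rangle_t\,dt$, including the contributions of jumps of $U$. For a smooth function $g$ we define the heat intake with weight $g$ by
\begin{equation}\label{eq:heat}
\cQ(g):=\sqrt{2\gamma}\int_0^\ell\big\langle x\cdot J\big(g\,\dot\kappa_\eps(\cdot-t)\big)\big\rangle_t\,dt .
\end{equation}
This is the energy lost by the bath, with the part of the field that passes the particle at time $s$ weighted by $g(s)$; see \eqref{eq:bathloss}. In particular, the total heat is $\cQ(1)=-\int_0^\ell\langle x\cdot\dot\xi(t)\rangle_t\,dt$. Let $H_0(t)$ be \eqref{eq:H} with $U=U_0$, and let $\cE(t)=\langle H_0(t)\rangle_t$. Integrating $\frac{d}{dt}\langle H\rangle_t=\langle\partial_tH\rangle_t$ gives the first law,
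\begin{equation}\label{eq:firstlaw}
\cW=\cQ(1)+\cE(0)-\cE(\ell).
\end{equation}
The quantity we seek is the maximal long-run power
\begin{equation}\label{eq:Pstar}
\cP^\star_\eps:=\limsup_{\ell\to\infty}\ \frac1\ell\,\sup_U\cW ,
\end{equation}
where the supremum runs over all protocols of duration $\ell$.

\section{Cyclic operation: work and heat}\label{sec:cyclic}

\subsection{Energetics over many cycles}

An engine cannot accumulate entropy indefinitely, so it must return to the bath the entropy that it receives. The cheapest way to do so is to send back noise at the uniform temperature $\bar T$. The case $g=0$ of the next proposition makes this precise. The general case will be used for the efficiency.

\begin{proposition}\label{prop:upper}
Let $\ell>2\eps$, and let $g>-1$ be smooth with compact support in $(\eps,\ell-\eps)$. Every protocol of duration $\ell$ satisfies
\begin{equation}\label{eq:upper}
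\frac{\cW+\cQ(g)}{n}\le \Pi\,\ell+\int g\,e_\tau\,dt+\int\frac{4\pi^2\bar T^2g^2+\dot g^2}{48\pi(1+g)}\,dt+C,
\end{equation}
where $C$ does not depend on $\ell$, $g$ or the protocol.
\end{proposition}

\begin{proof}
We take $n=1$; in general, each bath term below is multiplied by $n$. Put $w=1+g$ and
\[
\Lambda:=\frac\pi{12}\frac{(wT-\bar T)^2}{w}+\frac{w}{48\pi}\Big(\frac d{dt}\log(wT)\Big)^2 .
\]
Expand the squares and integrate the term $2\dot g\,\dot T/T$ by parts. This shows that $\int_0^\ell\Lambda\,dt$ equals the right side of \eqref{eq:upper}, up to a term that is bounded in $\ell$ and independent of $g$. It therefore suffices to prove $\cW+\cQ(g)\le\int_0^\ell\Lambda\,dt+C$.

\emph{Step 1: a finite bath.} The dynamics and \eqref{eq:heat} involve only test functions supported in $[-\eps,\ell+\eps]$, so $\tau$ and $w$ may be changed outside this interval. Let $\zeta(t)=\int_0^tds/w(s)$. We arrange that $\tau(t)-t$ and $\zeta(t)-t$ have compact support, and that $\int_{\mR\setminus[0,\ell]}\Lambda\le C$, where now $T=\bar T\dot\tau$. For $\tau$, cut off the periodic function $\tau(t)-t$ over two stretches of fixed length. For $\zeta$, remove the offset $\zeta(\ell)-\ell$ further out, over a stretch of length $R$. The latter contributes $O(1/R)$, and $R$ may be as large as we please.

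Now put the bath on a circle of large length $L$. With $\omega_j=2\pi j/L$ for $j\ge1$, set
\[
J(t)=\sum_j\sqrt{\omega_j/L}\,\big(a_je^{-i\omega_jt}+a_j^*e^{i\omega_jt}\big),\qquad
\Theta(w)=\int w\Big(\tfrac12\!:\!J^2\!:-\frac{\pi}{12L^2}\Big)dt .
\]
Then $\Theta(1)=H_B-\pi/(12L)$ with $H_B=\sum_j\omega_ja_j^*a_j$. We use the following standard facts \cite{segal,goodman}; see also \cite{fewster} and \cite[Sec.~3.1]{glm}. The operator $\Theta(w)$ is bounded relative to $H_B$, and $[J(f),\Theta(w)]=-iJ(w\dot f)$. For each smooth orientation-preserving diffeomorphism $\phi$ of the circle there is a unitary $V_\phi$, unique up to a phase, which acts continuously on $\bigcap_rD(H_B^r)$ and satisfies
\begin{equation}\label{eq:virasoro}
V_\phi^*J(f)V_\phi=J(f\circ\phi^{-1}),\qquad
V_\phi^*\Theta(w)V_\phi=\Theta\big((w\dot\phi)\circ\phi^{-1}\big)-\frac1{24\pi}\int w\,\{\phi,t\}\,dt .
\end{equation}
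Let $\rho_{\rm eq}$ be the Gibbs state of $H_B$ at temperature $\bar T$, and let $\rho_\phi=V_\phi\rho_{\rm eq}V_\phi^*$. We have $\Tr\rho_{\rm eq}\Theta(w)=\mu_L\int w$, where
\[
\mu_L\to\int_0^\infty\frac{\omega}{e^{\omega/\bar T}-1}\frac{d\omega}{2\pi}=\frac{\pi\bar T^2}{12}\qquad(L\to\infty).
\]

We start the finite bath in the state $\rho_\tau$. The purification of this Gaussian state is \eqref{eq:field}, with $h_f$ replaced by the step function that samples it at the frequencies $\pm\omega_j$. As $L\to\infty$ these step functions converge in $L^2$, uniformly over the test functions that occur. By Lemma~\ref{lem:tame}, $\cW$ and $\cQ(g)$ for the finite bath converge to their values for the original one.

\emph{Step 2: energy.} On the circle, the evolution preserves the finiteness of all moments of $N=1+|p|^2+|x|^2+H_B$, again by Lemma~\ref{lem:tame}. We may thus differentiate $\langle\Theta(w)\rangle_t$, and the commutator above gives
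\begin{equation}\label{eq:bathloss}
\langle\Theta(w)\rangle_0-\langle\Theta(w)\rangle_\ell=\cQ(w)=\cQ(1)+\cQ(g).
\end{equation}
Define $\mathbf H(t)=H_0(t)+V_\zeta\Theta(1)V_\zeta^*$. Since $w\dot\zeta=1$, the second term is $\Theta(w)$ plus a constant. From \eqref{eq:firstlaw} and \eqref{eq:bathloss},
\begin{equation}\label{eq:balance}
\cW+\cQ(g)=\langle\mathbf H(0)\rangle_0-\langle\mathbf H(\ell)\rangle_\ell .
\end{equation}
Let $\phi=\tau\circ\zeta^{-1}$. Then $V_\zeta^*\rho_\tau V_\zeta=\rho_\phi$, and \eqref{eq:virasoro} with $\int\dot\phi=L$ yields
\begin{equation}\label{eq:initial}
\langle\mathbf H(0)\rangle_0=\cE(0)+\mu_LL+\int\Big[\mu_L(\dot\phi-1)^2+\frac1{48\pi}\big(\ddot\phi/\dot\phi\big)^2\Big]du .
\end{equation}
Under the substitution $u=\zeta(t)$ we have $\dot\phi(u)=wT/\bar T$, so the integral tends to $\int_\mR\Lambda\,dt$ as $L\to\infty$.

\emph{Step 3: entropy.} The map $\zeta$ is a translation on $[\ell-\eps,\ell+\eps]$. Therefore
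\[
V_\zeta^*\mathbf H(\ell)V_\zeta=\frac{p^2}{2m}+B,\qquad
B:=U_0(x)+\Theta(1)-x\,\xi(\zeta(\ell))+\tfrac12\Gamma(0)x^2 .
\]
For fixed $x$, a displacement of the oscillators turns $B$ into $U_0(x)+\Theta(1)+\gamma x^2/L$. We apply the Golden--Thompson inequality $\Tr e^{-(A+B)}\le\Tr e^{-A/2}e^{-B}e^{-A/2}$ for semibounded operators \cite{ruskai}, and obtain
\[
\Tr e^{-\mathbf H(\ell)/\bar T}\le Z_0\Tr e^{-\Theta(1)/\bar T},\qquad Z_0=\bar T\sqrt{m/q_0}.
\]
The joint evolution is unitary and $\varphi_0$ is pure, so the final state has the same entropy $S$ as $\rho_{\rm eq}$. The Gibbs variational principle now gives
\[
\langle\mathbf H(\ell)\rangle_\ell\ge\bar TS-\bar T\log\Tr e^{-\mathbf H(\ell)/\bar T}\ge\mu_LL-\bar T\log Z_0 .
\]
Insert this and \eqref{eq:initial} into \eqref{eq:balance} and let $L\to\infty$. The claim follows, since $\cE(0)$ and $Z_0$ are fixed constants.
\end{proof}

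\subsection{An illustrative example: a harmonic delay line}\label{sec:delay}

To reach the bound, an engine should undo the time change. The noise that arrives at time $t$ should leave at time $\tau(t)+a$, for some constant $a$. A moving mirror acts on a field in this way \cite{fulling}. We produce the same effect with a \emph{fixed} delay that runs on a suitable clock. For related uses of circle maps with moving mirrors, see \cite{llave}.

The map $t\mapsto\tau(t)+a$ commutes with translation by $t_f$. Its translation number is continuous in $a$ and takes every real value. Choose $a$ so that it equals $D:=\frac{1+\sqrt5}2t_f$. The theorem of Herman and Yoccoz \cite{herman,yoccoz} states that a $C^\infty$ circle diffeomorphism with Diophantine rotation number is $C^\infty$ conjugate to a rotation. Hence there is a clock $\sigma$ such that
\begin{equation}\label{eq:conjugacy}
\sigma(t+t_f)=\sigma(t)+t_f,\qquad\sigma(\tau(t)+a)=\sigma(t)+D .
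\end{equation}
Its rate $c:=\dot\sigma$ is positive and $t_f$-periodic.

In this subsection only, we replace the particle by $d$ oscillators $(y_j,p_j)$ coupled to a single copy of the noise. Their Hamiltonian is $K(t)-Y\xi(t)$, where
\begin{equation}\label{eq:medium}
K(t)=\frac{c(t)}2\sum_{j=1}^d(p_j^2+\nu_j^2y_j^2)+\frac12\Gamma(0)Y^2,\qquad
Y=\frac2{\sqrt{\gamma D}}\sum_{j=1}^dy_j,\qquad\nu_j=\frac{(2j-1)\pi}D .
\end{equation}
They start in the lowest Hermite function of $\mR^d$, and their work output is $\cW_d(\ell)=-\int_0^\ell\langle\dot K\rangle_t\,dt$.

\begin{proposition}\label{prop:delay}
For each $d$ and all sufficiently small $\eps$, the second moments of the oscillators are bounded in time, and $\cW_d(\ell)=\cP_{d,\eps}\,\ell+O(1)$ for a constant $\cP_{d,\eps}$. Moreover,
\[
\lim_{d\to\infty}\lim_{\eps\to0}\cP_{d,\eps}=\Pi .
\]
\end{proposition}

\begin{proof}
Let $z=(\nu_jy_j,p_j)_{j\le d}$. The Heisenberg equations are $\dot Y=c\,b^\top z$ and
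\[
\dot z=c\,\mathsf Sz-b\int_0^t\Gamma(t-s)c(s)\,b^\top z(s)\,ds+b\big(\xi(t)-\Gamma(t)Y_0\big).
\]
Here $\mathsf S$ is skew-symmetric with the simple eigenvalues $\pm i\nu_j$. The vector $b$ has entries $2/\sqrt{\gamma D}$ in the momentum slots and zero elsewhere. The matrix $\mathsf A=\mathsf S-\gamma bb^\top$ is stable, because $\mathsf A+\mathsf A^\top=-2\gamma bb^\top$ and no eigenvector of $\mathsf S$ is orthogonal to $b$. Put $k(u)=1_{u\ge0}\,e^{u\mathsf A}b$.

By Lemma~\ref{lem:memory}, the resolvent $G(t,s)$ of the equation for $z$ decays exponentially when $\eps$ is small. Up to an error that is exponentially small in mean square, we then have
\begin{equation}\label{eq:ft}
z(t)=\int_{-\infty}^tG(t,s)\,b\,\xi(s)\,ds=\sqrt{2\gamma}\,J(f_t),\qquad f_t:=\kappa_\eps*\big(1_{(-\infty,t]}\,G(t,\cdot)\,b\big).
\end{equation}
For $\phi\in\{\tau,\sigma\}$, the function $E_\phi(t):=\gamma\langle|J(f_t)|^2\rangle_\phi$ is $t_f$-periodic. This proves the first two claims, with
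\[
\cP_{d,\eps}=-\overline{\dot c\,E_\tau}=-\overline{\dot c\,E_\sigma}-\overline{\dot c\,(E_\tau-E_\sigma)} .
\]

Both energies diverge as $\eps\to0$. However, Lemma~\ref{lem:memory} shows that $E_\sigma$ is a constant plus a fixed multiple of $\log c$, up to $o(1)$. Thus $\overline{\dot c\,E_\sigma}\to0$.

For the difference, let $\theta=\sigma^{-1}$, $\phi=\tau\circ\theta$ and $\Delta=\Delta_\phi$. By \eqref{eq:Delta}, the kernel $\Delta$ is invariant under a joint shift by $t_f$, and decays exponentially off the diagonal together with all its derivatives. In particular it is bounded on $L^2$. Changing variables by $\sigma$ and using the $L^2$ convergence in Lemma~\ref{lem:memory}, we find that $E_\tau(t)-E_\sigma(t)\to F(\sigma(t))$ uniformly, where
\[
F(u)=\gamma\iint k(u-u_1)^\top k(u-u_2)\,\Delta(u_1,u_2)\,du_1du_2 .
\]
Differentiate, and use $\mathsf A+\mathsf A^\top=-2\gamma bb^\top$. The result is a balance of incoming and reflected flux,
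\begin{equation}\label{eq:inout}
\dot F(u)=\tfrac12\Delta(u,u)-\tfrac12\big((r_d\otimes r_d)*\Delta\big)(u,u),\qquad r_d:=\delta_0-2\gamma\,b^\top k .
\end{equation}
An integration by parts gives $\lim_{\eps\to0}\cP_{d,\eps}=t_f^{-1}\int_0^{t_f}\dot F(u)/\dot\theta(u)\,du$.

It remains to let $d\to\infty$. The Laplace transform of $r_d$ is $(1-Z_d)/(1+Z_d)$, where
\[
Z_d(s)=\gamma\,b^\top(s-\mathsf S)^{-1}b=\frac4D\sum_{j=1}^d\frac s{s^2+\nu_j^2}\ \longrightarrow\ \tanh\frac{sD}2 .
\]
On the imaginary axis this transform has modulus one and converges almost everywhere to $e^{-sD}$. Expand $\Delta(u_1,u_2)$ in a Fourier series in $u_1$, at fixed $u_1-u_2$, and in a Fourier integral in $u_1-u_2$. The expansion converges absolutely. By dominated convergence, the right side of \eqref{eq:inout} tends uniformly to $e_\phi(u)-e_\phi(u-D)$.

By \eqref{eq:conjugacy}, $\phi(u-D)=\theta(u)-a$, so $e_\phi(u-D)=e_\theta(u)$. Finally, \eqref{eq:cocycle} gives
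\[
\lim_{d\to\infty}\lim_{\eps\to0}\cP_{d,\eps}
=\frac1{t_f}\int_0^{t_f}\frac{e_\phi-e_\theta}{\dot\theta}\,du
=\frac1{t_f}\int_0^{t_f}e_\tau(\theta(u))\,\dot\theta(u)\,du=\Pi .\qedhere
\]
\end{proof}

\section{Maximizing power without constraints}\label{sec:max}

\subsection{Maximal power of a single particle}

The delay line has many coordinates, and its kinetic energy is modulated. We now show that one coordinate, controlled only through its potential, does as well. The construction uses familiar ideas from quantum control: universality of continuous-variable systems \cite{lloyd}, Zeno subspaces \cite{facchi} and tomographic inversion \cite{vogel}. What needs care is the energy cost, because the potentials become large. We handle it through \eqref{eq:firstlaw}, whose right side depends on the potential only through the state.

\begin{proposition}\label{prop:emulate}
Let $n=1$, and let $d$ and $\eps$ be as in Proposition~\ref{prop:delay}. There is a constant $C$ such that $\sup_U\cW\ge\cP_{d,\eps}\,\ell-C$ for every duration $\ell$.
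\end{proposition}

\begin{proof}
Fix $\ell$. On $L^2(\mR^d)$, let $N_d$ be one plus the number operator of the Hermite basis. We apply Lemma~\ref{lem:tame} with $N$ equal to $N_d$, or $N_1$, plus the number operator of the Fock space in \eqref{eq:field}. Convergence of states always means convergence in every norm $\|N^r\cdot\|$.

\emph{Step 1: finitely many levels.} List the Hermite functions of $\mR^d$ by increasing degree, and let $\cR:L^2(\mR^d)\to L^2(\mR)$ send them, in this order, to those of $\mR$. At most $(j+1)^d$ of them have degree $\le j$, so $\cR^*N_1\cR\le(N_d)^d$. Consequently
\begin{equation}\label{eq:finalenergy}
\cR^*H_0(\ell)\cR\le C\,(N_d)^d+\xi(\ell)^2 .
\end{equation}
For the delay line, the expectation of the right side at time $\ell$ is bounded uniformly in $\ell$. Indeed, its state is centered Gaussian with bounded covariance, and the Heisenberg bath force $\xi(\ell)-\int_0^\ell\dot\Gamma(\ell-s)Y_s\,ds$ has bounded variance. For the same reasons, the first law for the delay line gives $-\int_0^\ell\langle Y\dot\xi\rangle_t\,dt=\cP_{d,\eps}\ell+O(1)$.

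Let $K_M(t)$ and $Y_M$ be the compressions of $K(t)$ and $Y$ to the finite-dimensional space $\{N_d\le M\}$. Let $\Psi_M$ evolve under $K_M(t)-Y_M\xi(t)$, from the same initial state. By Lemma~\ref{lem:tame}, $\Psi_M$ converges to the state of the delay line. For large $M$ we therefore have
\begin{equation}\label{eq:yield}
-\int_0^\ell\langle\Psi_M,Y_M\dot\xi\,\Psi_M\rangle\,dt+\cE(0)-\big\langle\cR\Psi_M(\ell),H_0(\ell)\cR\Psi_M(\ell)\big\rangle\ \ge\ \cP_{d,\eps}\,\ell-C,
\end{equation}
with $C$ independent of $\ell$. Fix such an $M$. We show that the work of a protocol can be made arbitrarily close to the left side.

\emph{Step 2: finite-rank controls.} Call $A(t)$ a finite-rank control if it is piecewise smooth in $t$ and Hermitian, with range in a fixed finite-dimensional space of Schwartz functions. We first approximate the left side of \eqref{eq:yield} by the right side of \eqref{eq:firstlaw}, evaluated along the evolution generated by $H_0(t)+A(t)$.

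Take an orthonormal eigenbasis of $Y_M$. To each eigenvector assign a normalized function in $C_c^\infty(\mR)$ made of two bumps placed symmetrically about its eigenvalue, with all supports disjoint. This defines an isometry $\cV$ with $\cV^*x\cV=Y_M$. Write $P=\cV\cV^*$ and $H_0(t)=H_{\rm osc}-x\xi(t)$, and set
\[
A(t)=\lambda P+\cV K_M(t)\cV^*-PH_{\rm osc}P,\qquad\lambda\ell\in2\pi\mathbb N .
\]
In the frame rotating with $\lambda P$, the off-diagonal blocks of the generator acquire the factors $e^{\pm i\lambda t}$, and its block on the range of $P$ is $\cV(K_M-Y_M\xi)\cV^*$. Let $\lambda\to\infty$. By Lemma~\ref{lem:tame}, the rotating-frame solution that starts at $\cV\Psi_M(0)$ converges to $\cV\Psi_M(t)$. The frame change is bounded in all our norms, uniformly in $\lambda$. It acts as a phase on the range of $P$ and is the identity at $t=\ell$. Hence the heat converges to the first term of \eqref{eq:yield}, and the final state converges to $\cV\Psi_M(\ell)$.

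Next we load and unload. An isometry between finite-dimensional spaces of Schwartz functions extends to a unitary on their sum. So there are constant finite-rank controls $A_0$ and $A_1$ such that
\[
e^{-iA_0}\varphi_0\otimes\Omega=\cV\Psi_M(0),\qquad e^{-iA_1}\cV=\cR\ \text{ on }\{N_d\le M\}.
\]
For fixed $\lambda$, add $A_0/\delta$ to $A(t)$ on $[0,\delta]$, and $A_1/\delta$ on $[\ell-\delta,\ell]$. When these two intervals are stretched to unit length, their generators tend to $A_0$ and $A_1$ as $\delta\to0$. By Lemma~\ref{lem:tame} they implement the two unitaries in the limit, and they contribute $O(\delta)$ to the heat. This gives the approximation claimed.

\emph{Step 3: potentials.} It remains to reproduce a given finite-rank control $A(t)$. Let
\[
x_\vartheta=x\cos\vartheta+p\sin\vartheta=e^{i\vartheta N_1}xe^{-i\vartheta N_1}.
\]
The Weyl inversion formula, in polar coordinates, reads
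\begin{equation}\label{eq:tomography}
A(t)=\int_0^{2\pi}v_t(\vartheta,x_\vartheta)\,d\vartheta,\qquad
v_t(\vartheta,y)=\frac1{2\pi}\operatorname{Re}\int_0^\infty\Tr\big(A(t)e^{-i\varrho x_\vartheta}\big)\,e^{i\varrho y}\,\varrho\,d\varrho .
\end{equation}
The trace is a Schwartz function on the plane. Hence $v_t$ is smooth in $(\vartheta,y)$, and its derivatives remain bounded even after multiplication by $y$.

Divide $[0,\ell]$ into intervals of small length $h$, with left endpoints $t_j$. Put $\omega_h=2\pi/h^2$ and, for $0\le s\le h^2$, define $\beta$ and $\vartheta$ by
\[
\beta(s)e^{i\vartheta(s)}=\cos\omega_hs+\frac i{m\omega_h}\sin\omega_hs .
\]
Then $0<\beta\le1$, and $\vartheta$ increases from $0$ to $2\pi$. During the bursts $t=t_j+s$ use the potential
\[
U(t,x)=\tfrac12\big(m\omega_h^2-\Gamma(0)\big)x^2+h\,\dot\vartheta(s)\,v_{t_j}\big(\vartheta(s),x/\beta(s)\big),
\]
and between them use $U_0$. This is a protocol.

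The evolution generated by $p^2/2m+\frac12m\omega_h^2x^2$ takes $x$ to $\beta(s)x_{\vartheta(s)}$, and equals $-1$ at $s=h^2$. Factor it out during each burst. The resulting state agrees up to sign with the physical state outside the bursts, and during a burst its generator is
\[
h\,\dot\vartheta\,v_{t_j}(\vartheta,x_\vartheta)-\beta\,x_\vartheta\,\xi(t).
\]
The rotations $e^{i\vartheta N_1}$ commute with $N$, so this generator is tame with $b_r=C_r(1+h\dot\vartheta)$. The integral of $b_r$ over all bursts is bounded uniformly in $h$. By \eqref{eq:tomography}, the generator integrates over one burst to $hA(t_j)$, up to a term of size $O(h^2)$ relative to $N$. Lemma~\ref{lem:tame} therefore applies as $h\to0$, with limit $H_0(t)+A(t)$.

During the bursts the heat current is $-\beta\langle x_\vartheta\dot\xi\rangle$, which is bounded, and the bursts last a total time $\ell h$. Thus both $\cQ(1)$ and $\cE(\ell)$ converge. By \eqref{eq:firstlaw}, so does the work.
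\end{proof}

\begin{theorem}\label{thm:main}
Let $T$ be smooth, positive and periodic, and let $n\ge1$ and $m,\gamma,q_0>0$ be arbitrary. The maximal power \eqref{eq:Pstar} of the engine \eqref{eq:H} satisfies
\[
\cP^\star_\eps\le n\Pi\quad\text{for every }\eps>0,\qquad\text{and}\qquad\lim_{\eps\to0}\cP^\star_\eps=n\Pi ,
\]
with $\Pi$ given by \eqref{eq:Pi}. The same holds if $\limsup$ is replaced by $\liminf$ in \eqref{eq:Pstar}.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper} with $g=0$. For the lower bound, use potentials $\sum_iU(t,x_i)$, under which the coordinates evolve independently. Proposition~\ref{prop:emulate} gives $\liminf_{\ell\to\infty}\ell^{-1}\sup_U\cW\ge n\cP_{d,\eps}$. Let $\eps\to0$ and then $d\to\infty$, and apply Proposition~\ref{prop:delay}.
\end{proof}

\begin{remark}
The coefficient $\pi k_B^2/(12\hbar)$ is about $0.47\ \mathrm{pW/K^2}$. For a profile of fixed shape, the second term of $\Pi$ is proportional to $t_f^{-2}$ and is negligible when $t_f\gg\hbar/(k_B\bar T)$. In this regime $\Pi$ agrees with \eqref{eq:classical} for $I_{\max}=\pi\gamma/(3\hbar)$. The agreement concerns the power only; no bound on the Fisher information of the particle is asserted. $\Box$
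\end{remark}

\begin{remark}\label{rem:order}
The potentials in Proposition~\ref{prop:emulate} depend on $\ell$ and vary much faster than the memory time $\eps$. This is how they remove the effect of the mass. Theorem~\ref{thm:main} does not assert that $n\Pi$ is reached if $\eps\to0$ is taken before optimizing at fixed mass, or by a periodic potential for one particle. The delay line \eqref{eq:medium}, in contrast, is driven with period $t_f$ by a function $c(t)$ that depends only on the temperature profile. $\Box$
\end{remark}

\subsection{Heat current and efficiency at maximal power}

Very different protocols may come close to the maximal power. We show that they all draw essentially the same heat current per coordinate, namely $e_\tau$. With units restored,
\begin{equation}\label{eq:current}
e_\tau(t)=\frac{\pi k_B^2}{12\hbar}\big(T(t)^2-\bar T^2\big)-\frac\hbar{24\pi}\{\tau,t\}.
\end{equation}
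To discard start-up and shut-down, let $\chi_\ell$ be a smooth window with values in $[0,1]$. We take it supported in $(t_f,\ell-t_f)$ and equal to one on $[2t_f,\ell-2t_f]$, with derivative bounded uniformly in $\ell$.

\begin{theorem}\label{thm:heat}
Let $0<\eps<t_f$ and $0<\delta\le1$. Consider any sequence of protocols with durations $\ell\to\infty$ and $\liminf\cW/\ell\ge(1-\delta)\,n\Pi$. For every smooth $t_f$-periodic function $g$,
\[
\limsup_{\ell\to\infty}\Big|\frac{\cQ(\chi_\ell g)}{n\ell}-\overline{g\,e_\tau}\Big|\le C_g\sqrt\delta ,
\]
where $C_g$ depends only on $g$ and $T$.
\end{theorem}

\begin{proof}
We may assume $g\ne0$. Let $s=\sqrt\delta/(2\|g\|_\infty)$, and apply Proposition~\ref{prop:upper} to the weights $\pm s\chi_\ell g\ge-\frac12$. Dividing by $s\ell$ and letting $\ell\to\infty$, we obtain
\[
\limsup_{\ell\to\infty}\ \pm\Big(\frac{\cQ(\chi_\ell g)}{n\ell}-\overline{g\,e_\tau}\Big)\le\frac{\delta\,\Pi}s+\frac s{24\pi}\,\overline{4\pi^2\bar T^2g^2+\dot g^2}.
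\]
Both terms on the right are constant multiples of $\sqrt\delta$.
\end{proof}

By Theorem~\ref{thm:main}, such sequences exist for every $\delta$ once $\eps$ is small. Let $g$ select the part of the cycle in which heat is counted as input, and suppose $\overline{g\,e_\tau}>0$. As $\ell\to\infty$ and then $\delta\to0$, the efficiency $\cW/\cQ(\chi_\ell g)$ converges to
\begin{equation}\label{eq:eta}
\eta^\star=\Pi\big/\,\overline{g\,e_\tau},
\end{equation}
whichever nearly optimal protocols are used.

\begin{remark}
Consider a Carnot-like cycle that spends a fraction $\alpha\in(0,1)$ of the period at $T_h$ and the rest at $T_c<T_h$. In \eqref{eq:eta}, first let $t_f\to\infty$ with smooth shapes of $T$ and $g$ held fixed. Then let these shapes converge boundedly to the step profile and to the indicator of the hot phase. With $\eta_C=1-T_c/T_h$,
\[
\eta^\star\to\frac{\alpha(1-\alpha)(T_h-T_c)^2}{\alpha\,(T_h^2-\bar T^2)}=\frac{\eta_C}{2-(1-\alpha)\eta_C}.
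\]
To first order this is $\eta_C/2$, as in \cite{vdb}. For $\alpha=\frac12$, which maximizes $\Var(T)$, it is the efficiency of Schmiedl and Seifert \cite{schmiedl}. As $\alpha$ varies, it sweeps the range between $\eta_C/2$ and $\eta_C/(2-\eta_C)$ that was found in \cite{esposito} under a low-dissipation hypothesis. $\Box$
\end{remark}

\begin{remark}
In the optimal classical protocol of \cite{source}, the logarithm of the standard deviation changes at the rate $k_BI_{\max}(T-\bar T)/(2\gamma)$. In the fast-driving limit, its heat current is therefore $k_B^2I_{\max}(T^2-\bar T^2)/(4\gamma)$. For $I_{\max}=\pi\gamma/(3\hbar)$ this is the first term of \eqref{eq:current}, at every instant. The efficiency $\frac12$ of \cite{source}, which is measured against quasi-static work, and the half-Carnot law thus describe the same heat current. $\Box$
\end{remark}

\section{Conclusions}\label{sec:conclusions}

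The unconstrained power problem for a Brownian engine has an infinite value in the classical overdamped model. For an Ohmic quantum bath with a smooth periodic profile its value is finite, and it tends to $n\Pi$ as the memory time vanishes. Like Carnot's limit, this value involves no material parameter. Near the optimum the averaged heat current is also fixed, and so is the efficiency.

Three questions remain open. The first is the exact value of $\cP^\star_\eps$ at a fixed memory time. The second is the optimum under the restrictions in Remark~\ref{rem:order}, where the mass should matter. The third is how fast the size of the delay line, or the strength of the potential, must grow as the power approaches $\Pi$.

\section{Appendix}

\subsection*{Stability of the evolution}

Let $N\ge1$ be self-adjoint, $\|\psi\|_r=\|N^r\psi\|$ and $\cD=\bigcap_rD(N^r)$. Call a family $H(t)$, $0\le t\le\ell$, of symmetric operators on $\cD$ \emph{tame} if, for each integer $r\ge0$, it is piecewise continuous as a family of operators from $\|\cdot\|_{r+1}$ to $\|\cdot\|_r$, and
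\[
\|H(t)\psi\|_r\le b_r(t)\|\psi\|_{r+1},\qquad\|[N^r,H(t)]\psi\|\le b_r(t)\|\psi\|_r
\]
with $b_r$ integrable.

All Hamiltonians in this paper are tame for the indicated $N$. They are sums of three kinds of terms. The first are quadratic expressions in positions, momenta and smeared fields. The second are finite-rank operators with Schwartz kernels, possibly multiplied by a field. Both classes are bounded relative to $N$ and stable under commutation with $N$. The third are functions $V(x)$ that are bounded with all their derivatives. For these, $[N^r,V]$ has bounded coefficients and lower order than $N^r$.

\begin{lemma}\label{lem:tame}
A tame family generates a unitary evolution that preserves $\cD$, with $\|\psi(t)\|_r\le e^{\int b_r}\|\psi(0)\|_r$. Suppose that $H$ and $H_j$, $j\ge1$, are tame, with $\int b_r$ bounded uniformly in $j$ for each $r$, and that
\[
B_j(t):=\int_0^t(H_j-H)\,ds\quad\text{satisfies}\quad\sup_t\|B_j(t)N^{-2}\|\to0 .
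\]
Then solutions with the same initial vector in $\cD$ satisfy $\sup_t\|\psi_j(t)-\psi(t)\|_r\to0$ for every $r$.
\end{lemma}

\begin{proof}
The operators $1_{N\le M}H\,1_{N\le M}$ are bounded and tame with the same $b_r$. Their solutions satisfy $\frac d{dt}\|\psi\|_r^2\le2b_r\|\psi\|_r^2$. By Duhamel's formula these solutions are Cauchy in norm as $M\to\infty$, and by interpolation they are Cauchy in every $\|\cdot\|_r$. The same argument works backward in time, which proves the first claim.

Let $\mathcal U_j(t,s)$ be the propagator of $H_j$. Then
\[
\frac d{ds}\Big[\mathcal U_j(t,s)\big(1-iB_j(s)\big)\psi(s)\Big]=\mathcal U_j(t,s)\big(H_jB_j-B_jH\big)\psi(s),
\]
and so
\[
\|\psi_j(t)-\psi(t)\|\le\|B_j(t)\psi(t)\|+\int_0^t\big(\|H_jB_j\psi\|+\|B_jH\psi\|\big)\,ds .
\]
The first and last terms tend to zero by hypothesis. So does the middle one, because $\|B_j\psi\|_1^2\le\|B_j\psi\|\,\|B_j\psi\|_2$ and $\|B_j\psi\|_2$ is uniformly bounded. Interpolation gives convergence in the higher norms.
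\end{proof}

\subsection*{The delay line in the limit of short memory}

We use the notation of Section~\ref{sec:delay}. The resolvent is determined for $s\le t$ by $G(t,t)=I$ and
\begin{equation}\label{eq:adjoint}
-\partial_sG(t,s)=c(s)\Big[G(t,s)\,\mathsf S-\int_s^tG(t,u)\,\Gamma(u-s)\,du\ bb^\top\Big].
\end{equation}
With $f_t$ as in \eqref{eq:ft}, define $\tilde f_t$ by $\tilde f_t(\sigma(t)-\sigma(s))=f_t(s)$.

\begin{lemma}\label{lem:memory}
Fix $d$, and let $G_0(t,s)=e^{(\sigma(t)-\sigma(s))\mathsf A}$. There are $\alpha,C>0$ such that, for all small $\eps$ and all $s\le t$,
\begin{equation}\label{eq:resolvent}
\|G(t,s)\|+\|\partial_sG(t,s)\|+\eps^{-1}\|G(t,s)-G_0(t,s)\|\le Ce^{-\alpha(t-s)} .
\end{equation}
As $\eps\to0$, uniformly in $t$, we have $\tilde f_t\to k$ in $L^2$ and
\[
E_\sigma(t)=a_\eps-\frac{\gamma|b|^2}{2\pi}\log c(t)+o(1),
\]
where $a_\eps$ does not depend on $t$.
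\end{lemma}

\begin{proof}
Choose $\alpha$ with $\|G_0(t,s)\|\le Ce^{-2\alpha(t-s)}$. Fix $t$, and let $M$ be the supremum of $e^{\alpha(t-s)}\|G(t,s)\|$ over a finite interval $s_0\le s\le t$. On this interval, \eqref{eq:adjoint} gives $\|\partial_sG\|\le CMe^{-\alpha(t-s)}$.

Write \eqref{eq:adjoint} as $-\partial_sG=c\,G\mathsf A+R(s)$. On the positive half-line, $\Gamma$ has mass $\gamma$ and support in $[0,2\eps]$. Hence
\[
\|R(s)\|\le CMe^{-\alpha(t-s)}\big(\eps+1_{t-s\le2\eps}\big).
\]
By variation of constants, $G(t,s)-G_0(t,s)=\int_s^tR(u)G_0(u,s)\,du$, and this has norm at most $C\eps Me^{-\alpha(t-s)}$. Thus $M\le C+C\eps M$, which proves \eqref{eq:resolvent} for small $\eps$. The convergence $\tilde f_t\to k$ in $L^2$ follows.

Next compare $\tilde f_t$ with $k_t:=\kappa_{c(t)\eps}*k$, and write $u=\sigma(t)-\sigma(s)$. Up to terms that are uniformly bounded and exponentially decaying, the $u$-derivatives of the two functions are
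\[
\frac{\kappa_\eps(t-s)}{c(s)}\,b\qquad\text{and}\qquad\frac{\kappa_\eps(u/c(t))}{c(t)}\,b .
\]
Both vanish unless $|t-s|\le C\eps$. In that range $u/c(t)=t-s+O(\eps^2)$, so their difference is $O(1)$. Therefore $\tilde f_t-k_t$ is bounded in the Sobolev space $H^1$. It tends to zero in $L^2$, and hence in $H^{3/4}$. Also, $k_t$ is bounded in $H^{1/4}$.

By \eqref{eq:field}, $E_\sigma(t)=\gamma\,\mathsf Q(\tilde f_t)$, where
\[
\mathsf Q(f)=\frac1{4\pi}\int\omega\coth\Big(\frac\omega{2\bar T}\Big)|\hat f(\omega)|^2\,d\omega,\qquad\hat f(\omega)=\int f(u)e^{i\omega u}\,du .
\]
The associated bilinear form is bounded on $H^{1/4}\times H^{3/4}$, so $\mathsf Q(\tilde f_t)=\mathsf Q(k_t)+o(1)$. Finally, $|\hat k(\omega)|^2=|b|^2\omega^{-2}+O(|\omega|^{-3})$ at infinity. Dominated convergence and Frullani's integral give
\[
\mathsf Q(k_t)-\mathsf Q(\kappa_\eps*k)\ \to\ \frac{|b|^2}{2\pi}\int_0^\infty\big(\hat\kappa(c(t)\omega)^2-\hat\kappa(\omega)^2\big)\frac{d\omega}\omega=-\frac{|b|^2}{2\pi}\log c(t),
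\]
uniformly in $t$. This is the last claim, with $a_\eps=\gamma\,\mathsf Q(\kappa_\eps*k)$.
\end{proof}

\end{document}
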